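# How Much Divergence a Reference-Based Partition Can Retain: An Exact High-Dimensional Limit

Claude

*Autonomous unpublished manuscript*

***Abstract*— The histogram divergence estimator studied by Silva and Narayanan builds its partition from the reference sample alone. We determine exactly how well any such partition can do in a high-dimensional model. The reference measure on $\mathbb R^d$ has i.i.d. standardized coordinates with a density. The likelihood ratio is, up to normalization, a fixed bounded function of a uniformly random projection of fixed dimension. The smaller sample has size $e^{Rd+o(d)}$. Among all schemes whose estimate tends to zero in mean when the two measures coincide, the largest attainable limit is the divergence left by a Gaussian channel whose noise variance is the distortion-rate function of the reference at rate $R$. A clustering scheme attains this limit without knowing either measure. Consistency in this model is therefore possible exactly when both samples are superexponential in $d$. For a Gaussian reference and a one-dimensional projection, a partition that uses both samples needs only superlinear sample sizes.**

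## I. Introduction

For probability measures $P\ll Q$ on $\mathbb R^d$ and a finite measurable partition $\pi$, the divergence and its restriction to $\pi$ are

$$D(P\|Q)=\int\phi\Big(\frac{dP}{dQ}\Big)dQ,\qquad D_\pi(P\|Q)=\sum_{A\in\pi}Q(A)\,\phi\Big(\frac{P(A)}{Q(A)}\Big),\tag{1}$$

where $\phi(t)=t\log t$ and logarithms are natural. Let $P_n$ and $Q_m$ be the empirical measures of independent i.i.d. samples $X_1^n$ from $P$ and $Y_1^m$ from $Q$. We study the estimator

$$\hat D_{n,m}=\sum_{A\in\pi(Y_1^m)}P_n(A)\log\frac{P_n(A)}{Q_m(A)}.\tag{2}$$

Wang, Kulkarni and Verdú [2] introduced it for statistically equivalent intervals. Building on [3], Silva and Narayanan [1] proved its strong consistency in each fixed dimension, as $n\to\infty$ and then $m\to\infty$. Their four conditions restrict the number, combinatorial complexity, occupancy and diameter of the cells. Smoothed versions and concentration bounds followed [4], [5].

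We ask how much can be gained by dropping these four conditions while still building the partition from $Y_1^m$ alone. The test case is that of non-Gaussian component analysis [6], in which $P$ differs from $Q$ only along a few unknown directions. Theorems 1 and 2 bound what any partition scheme can retain in this model, with no restriction on the shapes of the cells. Theorem 3 shows that the bound is attained. Theorem 4 gives the exact value for statistically equivalent blocks. Theorem 5 shows, in the Gaussian case, that the obstruction disappears when the partition may use both samples.

Known lower bounds for divergence estimation concern smoothness classes in fixed dimension [7] or distribution-free confidence bounds [8], and they apply whichever sample drives the partition. The loss $D-D_\pi$ has been computed for fine quantizers in fixed dimension [9], [10]. In high dimension, work on communication constraints bounds the information in quantized samples up to constant or logarithmic factors [11], [12].

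Closest to our work, Kipnis and Reeves [13] showed that random spherical codes act approximately as Gaussian noise. Our main contribution is a converse: in our model no partition, even one designed for the given likelihood ratio profile, does better than the corresponding Gaussian channel. For a Gaussian mean shift, the value can also be derived by the entropy power method of [14]. To our knowledge, it was not known for general profiles or for non-Gaussian references.

The proof combines three existing ideas. They are refinement by energy increment [15], [16], the second-moment method for random projections [17], [18], and the derivation of a strong converse from concentration [19].

### A. Preliminaries

Fix a probability measure $\mu$ on $\mathbb R$ with a density, mean $0$ and variance $1$. Fix $k\ge1$, let $\gamma$ be the standard Gaussian measure on $\mathbb R^k$, and fix a measurable *profile* $g:\mathbb R^k\to[0,B]$ with $\int g\,d\gamma=1$. Unless stated otherwise, limits are taken as $d\to\infty$.

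Let $Q=\mu^{\otimes d}$, and let $\Theta$ be a uniformly distributed $k\times d$ matrix with orthonormal rows. Define $P_\Theta$ by

$$\frac{dP_\Theta}{dQ}(x)=\frac{g(\Theta x)}{z_\Theta},\qquad z_\Theta=\int g(\Theta x)\,Q(dx).\tag{3}$$

If $z_\Theta<1/2$, put $P_\Theta=Q$ instead. Thus $P_\Theta\le KQ$ with $K=2B$. Appendix I shows that $z_\Theta\to1$ and $D(P_\Theta\|Q)\to\int\phi(g)\,d\gamma$ in mean. Both are equalities when $\mu$ is Gaussian.

For $r\in[0,1]$ set

$$g_r(u)=\int g(\sqrt r\,u+\sqrt{1-r}\,v)\,\gamma(dv),\qquad \Psi(r)=\int\phi(g_r)\,d\gamma.\tag{4}$$

Then $\Psi(r)$ is the divergence from $\gamma$ of the law of $\sqrt r\,Z+\sqrt{1-r}\,V$, where $Z\sim g\gamma$ and $V\sim\gamma$ are independent. The value to be estimated is asymptotically $\Psi(1)$.

We use two standard facts about the Ornstein–Uhlenbeck semigroup [20]. Write $h^{[j]}$ for the Hermite component of degree $j$ of $h\in L^2(\gamma)$. If $V,V'\sim\gamma$ are jointly Gaussian with cross-covariance $tI$, then

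$$\mathbb E\,h(V)\tilde h(V')=\sum_{j\ge0}t^j\langle h^{[j]},\tilde h^{[j]}\rangle,\qquad g_r=\sum_{j\ge0}r^{j/2}g^{[j]}.\tag{5}$$

Second, entropy decays along the semigroup:

$$\Psi(sr)\le s\,\Psi(r),\qquad r,s\in[0,1].\tag{6}$$

Hence $\Psi$ is continuous and nondecreasing, with $\Psi(0)=0$. It is strictly increasing unless $g=1$ almost everywhere.

The distortion-rate function of $\mu$ is

$$\delta(R)=\inf\{\mathbb E(\xi-\zeta)^2:\ \xi\sim\mu,\ I(\xi;\zeta)\le R\}.$$

It is convex and nonincreasing, and it tends to $\delta(\infty)=0$. For Gaussian $\mu$ it equals $e^{-2R}$.

The function $\delta$ is continuous on $[0,\infty]$, with $\delta(0)=1$. To check continuity at $0$, let $\bar\xi$ be $\xi$ clipped to $[-t,t]$. Clipping both variables and applying Pinsker's inequality gives $\delta(R)\ge\operatorname{Var}\bar\xi-4t^2\sqrt{R/2}$. Moreover $\delta(R)>0$ for finite $R$, because mutual information is lower semicontinuous and $I(\xi;\xi)=\infty$.

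**LEMMA 1** (Source coding theorem [21]): Let $Y\sim Q$. Every finite nonempty $C\subset\mathbb R^d$ satisfies

$$d^{-1}\,\mathbb E\min_{c\in C}|Y-c|^2\ge\delta(d^{-1}\log|C|).$$

If $d^{-1}\log T_d\to R\in(0,\infty]$, there are sets $C$ with at most $T_d$ points for which the left side tends to $\delta(R)$.

Finally, let $U=Y/|Y|$, and let $U'$ be an independent copy. The law of large numbers gives

$$\mathbb E\,|U-Y/\sqrt d|^2\to0,\qquad \mathbb E\,|\langle U,U'\rangle|\to0.\tag{7}$$

## II. The Limit for Reference-Based Partitions

Cells of $Q$-measure zero are omitted from sums. For a cell $A$, let

$$c_A=\mathbb E[U\mid Y\in A],\qquad \Sigma_A=\operatorname{Cov}(U\mid Y\in A),\qquad r_A=|c_A|^2=1-\operatorname{tr}\Sigma_A,$$

and let $\lambda_A$ be the largest eigenvalue of $\Sigma_A$. Define

$$\mathcal E(\pi)=\sum_{A\in\pi}Q(A)\,r_A,\qquad \Lambda(\pi)=\sum_{A\in\pi}Q(A)\,\lambda_A.$$

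Thus $1-\mathcal E(\pi)$ is the least mean squared error with which $U$ can be reconstructed from the cell containing $Y$.

**THEOREM 1:** In the model (3), let $R\in[0,\infty]$ and $\rho=1-\delta(R)$. Let $\pi_d$ be finite measurable partitions of $\mathbb R^d$, not depending on $\Theta$, with $\limsup d^{-1}\log|\pi_d|\le R$.

- **a)** $\mathbb E\big(D_{\pi_d}(P_\Theta\|Q)-\Psi(\rho)\big)^+\to0$.
- **b)** If also $\liminf\mathcal E(\pi_d)\ge\rho$, then $\mathbb E\big|D_{\pi_d}(P_\Theta\|Q)-\Psi(\rho)\big|\to0$.

*Proof:* There are three ingredients. Splitting cells makes $\Lambda$ small at a negligible cost in rate. The rate bounds $r_A$ on most cells. When $\Lambda$ is small, a cell acts on the hidden directions as a Gaussian channel with parameter $r_A$.

**LEMMA 2:** Every finite partition $\pi$ has a refinement $\pi'$ with $|\pi'|\le2|\pi|$ and $\mathcal E(\pi')\ge\mathcal E(\pi)+\Lambda(\pi)^2/4$.

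*Proof:* In a cell $A$, let $v$ be a unit top eigenvector of $\Sigma_A$ and put $S=\langle v,U-c_A\rangle$. Since $|S|\le2$, we have $\mathbb E[|S|\mid A]\ge\lambda_A/2$. Split $A$ according to whether $S>0$, and let $A'$ be the part containing $Y$. Then

$$\mathbb E[r_{A'}\mid A]-r_A=\mathbb E\big[|c_{A'}-c_A|^2\mid A\big]\ge\Big(\mathbb E\big[\,|\mathbb E[S\mid A']|\;\big|\;A\big]\Big)^2=\big(\mathbb E[|S|\mid A]\big)^2\ge\frac{\lambda_A^2}{4}.$$

Average over $A$ and apply Jensen's inequality. □

**LEMMA 3:** If $\limsup d^{-1}\log|\pi_d|\le R$, then $\sum_{A\in\pi_d}Q(A)(r_A-\rho)^+\to0$.

*Proof:* The case $R=\infty$ is trivial. Otherwise let $C=\{\sqrt d\,c_A:A\in\pi_d\}$. Fix $t>0$, write a bar for coordinatewise clipping to $[-t,t]$, and set

$$F=d^{-1}\min_{c\in C}|\bar Y-\bar c|^2.$$

Changing one coordinate of $Y$ changes $F$ by at most $4t^2/d$. The Efron–Stein inequality therefore gives $\operatorname{Var}F\to0$. Lemma 1 for the clipped codebook and Minkowski's inequality give

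$$\liminf\sqrt{\mathbb EF}\ge\sqrt{\delta(R)}-\|\xi-\bar\xi\|_2.$$

Let $A(Y)$ be the cell containing $Y$. Clipping is a contraction, so

$$|U-c_{A(Y)}|\ge\sqrt F-|U-Y/\sqrt d|.$$

Since $t$ is arbitrary, (7) yields $\mathbb E\big(\delta(R)-|U-c_{A(Y)}|^2\big)^+\to0$. The conditional mean of $\delta(R)-|U-c_A|^2$ on $A$ is $r_A-\rho$, so Jensen's inequality completes the proof. □

**LEMMA 4:** If $\Lambda(\pi_d)\to0$, then

$$\mathbb E\Big|D_{\pi_d}(P_\Theta\|Q)-\sum_{A\in\pi_d}Q(A)\Psi(r_A)\Big|\to0.$$

This lemma is proved in Appendix I.

For **a)**, apply Lemma 2 successively $J=\lceil\sqrt d\rceil$ times, starting from $\pi_d$. Since $0\le\mathcal E\le1$, some partition $\sigma_d$ in this chain has $\Lambda(\sigma_d)\le2/\sqrt J$. It has at most $2^J|\pi_d|$ cells, so Lemmas 3 and 4 both apply to it. By Lemma 3 and the continuity and monotonicity of $\Psi$,

$$\limsup\sum_{A\in\sigma_d}Q(A)\Psi(r_A)\le\Psi(\rho).$$

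Refinement cannot decrease the restricted divergence, so $D_{\pi_d}\le D_{\sigma_d}$ for every $\Theta$. Lemma 4 now gives **a)**.

For **b)**, let $\pi_d'$ be the refinement from Lemma 2. Lemma 3 gives $\limsup\mathcal E(\pi_d')\le\rho$, which forces $\Lambda(\pi_d)\to0$. Also,

$$\sum_{A\in\pi_d}Q(A)|r_A-\rho|=2\sum_{A\in\pi_d}Q(A)(r_A-\rho)^++\rho-\mathcal E(\pi_d)\to0.$$

Lemma 4 and the continuity of $\Psi$ give **b)**. ■

Theorem 1 and Lemma 4 hold for every sequence of partitions satisfying their hypotheses. By choosing nearly worst partitions, they hold uniformly over families that satisfy those hypotheses uniformly. We may therefore apply them to random partitions independent of $\Theta$, by conditioning.

**REMARK 1:** The proof of Theorem 1 uses only continuity and convexity of $\phi$ on $[0,K]$, since monotonicity of $\Psi$ also follows from Jensen's inequality. A partition that is asymptotically optimal for squared error is thus optimal for all profiles and all such $\phi$-divergences simultaneously. The uniform law of $\Theta$ matters. If the hidden direction is one of the coordinate axes and $g$ takes two values, a product partition with $2^d$ cells loses nothing.

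We now turn to the estimator. Let $m=m_d$ and $n=n_d$, and assume throughout that $N=\min(n,m)\to\infty$. We allow $n=\infty$, with $P_\infty=P$, which is the inner limit in [1].

A *reference scheme* is, for each $d$, a measurable rule that maps $Y_1^m$ to a finite partition $\pi$ with $Q_m(A)>0$ for every cell. The rule may depend on $n$, $m$, $\mu$ and $g$. The sample $Y_1^m$ is independent of $\Theta$. Given both, the $X_i$ are i.i.d. with law $P_\Theta$ unless stated otherwise.

The scheme is *calibrated* if $\mathbb E\hat D_{n,m}\to0$ when the $X_i$ are drawn from $Q$. Since $\hat D_{n,m}\ge0$, this is consistency in mean at $P=Q$. Some such requirement is needed, because a scheme could otherwise inflate (2) by overfitting.

**THEOREM 2:** In the model (3), suppose that $d^{-1}\log N\to R\in[0,\infty]$. Every calibrated reference scheme satisfies

$$\mathbb E\Big(\hat D_{n,m}-\Psi\big(1-\delta(R)\big)\Big)^+\to0.\tag{8}$$

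Consequently,

$$\liminf\mathbb E\big|\hat D_{n,m}-D(P_\Theta\|Q)\big|\ \ge\ \Psi(1)-\Psi\big(1-\delta(R)\big)\ \ge\ \delta(R)\,\Psi(1).\tag{9}$$

*Proof:* Define the nonnegative random variables

$$a=\sum_{A\in\pi}Q(A)\log\Big(1+\frac1{nQ(A)}\Big),\qquad b=\sum_{A\in\pi}Q(A)\log\frac{Q(A)}{Q_m(A)}.$$

**LEMMA 5:** A reference scheme is calibrated if and only if $\mathbb E(a+b)\to0$. In that case, $\mathbb E|\hat D_{n,m}-D_\pi(P_\Theta\|Q)|\to0$.

*Proof:* Condition on $Y_1^m$, and let the $X_i$ have any law $P\le KQ$. Then

$$\hat D_{n,m}=\sum_AP_n(A)\log\frac{P_n(A)}{P(A)}+\sum_AP_n(A)\log\frac{P(A)}{Q(A)}+\sum_AP_n(A)\log\frac{Q(A)}{Q_m(A)}.\tag{10}$$

**Term 1:** This sum is nonnegative. By Jensen's inequality under the size-biased law of $P_n(A)$, its summand for $A$ has mean at most

$$P(A)\log\frac{\mathbb EP_n(A)^2}{P(A)^2}\le P(A)\log\Big(1+\frac1{nP(A)}\Big).$$

The last expression increases with $P(A)$, so Term 1 has mean at most $Ka$.

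**Term 2:** This is an average of $n$ i.i.d. variables with mean $D_\pi(P\|Q)$ and second moment at most $C_K=\sup_{0<t\le K}t\log^2t$.

**Term 3:** Its mean absolute value is at most

$$K\sum_AQ(A)\Big|\log\frac{Q(A)}{Q_m(A)}\Big|\le K\Big(b+2\sum_A\big(Q_m(A)-Q(A)\big)^+\Big)\le K\big(b+\sqrt{2b}\big),$$

where the last step is Pinsker's inequality.

Together, the three bounds give

$$\mathbb E\big[\,|\hat D_{n,m}-D_\pi(P\|Q)|\;\big|\;Y_1^m\big]\le K\big(a+b+\sqrt{2b}\big)+\sqrt{C_K/n}.$$

Taking $P=Q$ and $P=P_\Theta$ shows that $\mathbb E(a+b)\to0$ implies both calibration and the last assertion.

Conversely, suppose the scheme is calibrated. If $n=\infty$, then $a=0$ and the estimate at $P=Q$ equals $b$, so there is nothing to prove. For finite $n$ and $P=Q$, (10) gives

$$\mathbb E[\hat D_{n,m}\mid Y_1^m]=b+\sum_A\beta(Q(A)),\qquad \beta(q)=\mathbb E\big[\hat q\log(\hat q/q)\big],$$

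where $n\hat q$ is binomial with parameters $n$ and $q$.

Since $\hat q\log(\hat q/q)-\hat q+q\ge0$, the event $\hat q=0$ shows that $\beta(q)\ge q(1-q)^n$. Since a nonzero $\hat q$ is at least $1/n$, we also have $\beta(q)\ge q\log^+(1/(nq))$.

Fix $s\ge1$ and take $n\ge2s$. If $nq\le s$, then $(1-q)^n\ge e^{-2s}$. Use $\log(1+x)\le1+\log^+x$ on these cells and $\log(1+x)\le x$ on the others. This gives

$$a\le\frac1s+(1+e^{2s})\sum_A\beta(Q(A)).$$

Calibration implies $\mathbb Eb\to0$ and $\limsup\mathbb Ea\le1/s$. As $s$ is arbitrary, the lemma follows. □

To finish the proof of Theorem 2, merge all cells with $Q(A)<1/n$ into one. Their total mass is at most $a/\log2$. Because $\phi$ is bounded on $[0,K]$, the merger changes $D_\pi(P_\Theta\|Q)$ by $O(a)$. The merged partition has at most $\min(m,n+1)$ cells and is independent of $\Theta$. Theorem 1**a)** and Lemma 5 give (8). Then (9) follows from $D(P_\Theta\|Q)\to\Psi(1)$ and (6). ■

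**REMARK 2:** The exact limit can be far below the linear bound $(1-\delta(R))\Psi(1)$. Take Gaussian $\mu$, $k=1$ and $g(u)=1+\sin\omega u$. Then

$$\Psi(1-e^{-2R})\le\operatorname{Var}_\gamma\big(g_{1-e^{-2R}}\big)\le\exp(-\omega^2e^{-2R}),$$

whereas $\Psi(1)\to1-\log2$ as $\omega\to\infty$. For each finite $R$, the retained fraction can therefore be arbitrarily small, even with a likelihood ratio bounded by $2$.

**REMARK 3:** The bounds concern the restricted divergence and the estimator (2). They do not cover procedures that use the cell counts to fit a model and then extrapolate beyond $D_\pi$.

## III. Applications

### A. Clustering Attains the Limit

Suppose $R>0$, and take $d$ large. Put $T=\lfloor N/d^3\rfloor$ and $m'=Td^2\le m/d$. Let $\Gamma$ be the set of points of $d^{-1}\mathbb Z^d$ in the closed unit ball.

Among nonempty sets $C\subset\Gamma$ with $|C|\le T$, minimize

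$$\frac1{m'}\sum_{i=1}^{m'}\min_{c\in C}\Big|\frac{Y_i}{|Y_i|}-c\Big|^2,$$

and choose a minimizer $\hat C$ of smallest size. Partition $\mathbb R^d$ according to the point of $\hat C$ nearest to $x/|x|$. Ties are broken in a fixed order, and the origin is assigned arbitrarily.

Each cell contains one of $Y_1,\dots,Y_{m'}$, since otherwise its center could be deleted at no cost. This is therefore a reference scheme, and it uses no knowledge of $\mu$, $k$ or $g$.

**THEOREM 3:** In the model (3), if $d^{-1}\log N\to R\in(0,\infty]$, the clustering scheme is calibrated and

$$\mathbb E\big|\hat D_{n,m}-\Psi\big(1-\delta(R)\big)\big|\to0.$$

*Proof:* We first check calibration. Clearly $a\le T/n\le d^{-3}$. Given $Y_1^{m'}$, we have $mQ_m(A)\ge1+Z_A$, where $Z_A$ is binomial with parameters $m-m'$ and $Q(A)$. Moreover $\mathbb E(1+Z_A)^{-1}\le1/((m-m')Q(A))$. Jensen's inequality then gives

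$$\mathbb Eb\le\log\mathbb E\sum_A\frac{Q(A)^2}{Q_m(A)}\le\log\frac m{m-m'}\to0.$$

Thus Lemma 5 applies.

Next let $\ell(C)=\mathbb E\min_{c\in C}|U-c|^2$. Take the codebook of Lemma 1 with at most $T$ points, scale it by $d^{-1/2}$, and project it onto the unit ball. Projection does not increase distances to $U$. Rounding the coordinates toward zero places the codebook in $\Gamma$ and moves each point by at most $d^{-1/2}$. By (7), some admissible $C$ has $\ell(C)\le\delta(R)+o(1)$.

There are at most $(2d+1)^{dT}$ admissible sets, and the loss lies in $[0,4]$. By Hoeffding's inequality and a union bound, the largest difference between empirical and true loss has mean

$$O\Big(\sqrt{dT\log(2d+1)/m'}\Big)=o(1).$$

Centroids minimize squared error, so $1-\mathcal E(\pi)\le\ell(\hat C)$. Hence there are $\epsilon_d\to0$ such that $\mathcal E(\pi)\ge1-\delta(R)-\epsilon_d$ with probability tending to one. Since $0\le D_\pi\le\log K$, Theorem 1**b)** and Lemma 5 complete the proof. ■

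The first inequality in (9) is therefore attained. For $R=0$ it is attained by the one-cell partition.

**COROLLARY 1:** In the model (3), suppose $g$ is not almost everywhere constant. A calibrated reference scheme with $\mathbb E|\hat D_{n,m}-D(P_\Theta\|Q)|\to0$ exists if and only if

$$d^{-1}\log\min(n,m)\to\infty.$$

*Proof:* Sufficiency is Theorem 3 with $R=\infty$. If the condition fails, pass to a subsequence of dimensions with a finite limit $R$. The proof of Theorem 2 applies along it, and the right side of (9) is positive. ■

### B. Statistically Equivalent Blocks

The multivariate form of the spacing scheme in [1] is Gessaman's partition [22], [4]. Fix $L\ge2$ and let $m=lL^d$. Cut the first coordinate at order statistics into $L$ slabs with equal numbers of reference points. Cut each slab in the same way along the second coordinate, and continue through all $d$ coordinates.

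Let $e_1,\dots,e_L$ be the conditional means of $\mu$ on its $L$ consecutive intervals of mass $1/L$. Put $r_L=L^{-1}\sum_ie_i^2$.

**THEOREM 4:** In the model (3), if $l\ge d^6$ and $n/L^d\to\infty$, this scheme is calibrated and $\mathbb E|\hat D_{n,m}-\Psi(r_L)|\to0$.

*Proof:* Fewer than $L^d$ boxes are cut. Given the earlier coordinates, each is cut using at least $l$ i.i.d. values from $\mu$. Put $\eta=l^{-1/3}\le d^{-2}$. By the Dvoretzky–Kiefer–Wolfowitz inequality [23], every cut has its $\mu$-quantile level within $\eta$ of the intended value $i/L$, except with probability at most $2L^d\exp(-2l^{1/3})$.

On the good event, $Q(A)=L^{-d}(1+O(1/d))$ uniformly over the cells, so $b=O(1/d)$. Always $b\le\log m$, and $\log m$ times the exceptional probability tends to zero. Also $a\le L^d/n\to0$. Thus Lemma 5 applies.

Still on the good event, each cell is a product of intervals of $\mu$-mass at least $1/(2L)$, for large $d$. The conditional covariance of $Y/\sqrt d$ on a cell is therefore diagonal, with entries at most $2L/d$. If the cell has slice indices $(i_1,\dots,i_d)$, the Cauchy–Schwarz inequality shows that the conditional mean of coordinate $j$ of $Y$ is $e_{i_j}+O(\sqrt\eta)$.

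Under $Q$, the law of the index vector is within a factor $1+O(1/d)$ of uniform. Hence $d^{-1}\sum_je_{i_j}^2\to r_L$ in probability. By (7), these conclusions transfer from $Y/\sqrt d$ to $U$:

$$\Lambda(\pi)\to0,\qquad\sum_AQ(A)|r_A-r_L|\to0.$$

Both limits are uniform on the good event, and Lemma 4 finishes the proof. ■

For Gaussian $\mu$, median cuts with $n=m=d^62^d$ give the limit $\Psi(2/\pi)$, while the optimum at these sample sizes is $\Psi(3/4)$. Clustering reaches $\Psi(2/\pi)$ with about $(1-2/\pi)^{-d/2}<1.66^d$ observations.

### C. Partitions That Use Both Samples

Let $\mu$ be Gaussian, $k=1$ and $n$ finite. Put $L=\lceil(N/d)^{1/4}\rceil$. For a unit vector $u$, let $\pi_u$ consist of the $L$ slabs orthogonal to $u$ that each have $Q$-mass $1/L$.

Call $u$ admissible if all its slabs have $Q_m$-mass at least $1/(2L)$. Let $\tilde D_{n,m}$ be the largest value of the sum (2) over the partitions $\pi_u$ with $u$ admissible. If there is no admissible $u$, set $\tilde D_{n,m}=0$.

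**THEOREM 5:** For Gaussian $\mu$, $k=1$ and every bounded profile $g$, including $g\equiv1$, the condition $N/d\to\infty$ implies

$$\sup_{|\theta|=1}\mathbb E\big|\tilde D_{n,m}-D(P_\theta\|Q)\big|\to0.$$

*Proof:* Let $\epsilon$ be the supremum of $|P_n(A)-P_\theta(A)|+|Q_m(A)-Q(A)|$ over all slabs $A$. A slab is a difference of nested half-spaces, and half-spaces have VC dimension $d+1$. Hence $\mathbb E\epsilon=O(\sqrt{d/N})=O(L^{-2})$, uniformly in $\theta$ [24].

The event $\epsilon>L^{-3/2}$ has probability $O(L^{-1/2})$. Its contribution to the error vanishes because $0\le\tilde D_{n,m}\le\log(2L)$.

Off this event and for large $d$, every $u$ is admissible. For every cell of every $\pi_u$,

$$\frac{Q_m(A)}{Q(A)}=1+O(L^{-1/2}),\qquad\frac{P_n(A)}{Q_m(A)}=\frac{P_\theta(A)}{Q(A)}+O(L^{-1/2}).$$

Uniform continuity of $\phi$ on bounded intervals gives $\tilde D_{n,m}=\sup_uD_{\pi_u}(P_\theta\|Q)+o(1)$. This supremum lies between $D_{\pi_\theta}(P_\theta\|Q)$ and $\Psi(1)$. The lower bound does not depend on $\theta$. It tends to $\Psi(1)$, since the averages of $g$ over the $L$ quantile intervals converge to $g$ in $L^1(\gamma)$. ■

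## Appendix I: Proof of Lemma 4

Let $W$ be a $k\times d$ matrix of independent standard Gaussian variables, independent of $Y$. Realize $\Theta$ as $(WW^{\mathsf T})^{-1/2}W$. For bounded measurable $h$, put

$$\kappa_h(t)=\sum_{j\ge0}t^j\|h^{[j]}\|^2,$$

which is continuous on $[-1,1]$. For unit vectors $u,u'$, (5) gives $\mathbb E\,h(Wu)h(Wu')=\kappa_h(\langle u,u'\rangle)$.

**Step 1: replacing $\Theta Y$ by $WU$.** The vector $WU$ has law $\gamma$, and

$$\Theta Y=|Y|(WW^{\mathsf T})^{-1/2}\,WU.$$

The matrix multiplying $WU$ tends to the identity in probability, so $\Theta Y-WU\to0$ in probability.

Given $Y$, the density of $\Theta Y$ is proportional to $(1-|v|^2/|Y|^2)_+^{(d-k-2)/2}$. Since $|Y|^2/d\to1$, Scheffé's lemma shows that the law of $\Theta Y$ tends to $\gamma$ in total variation. Approximating $g$ in $L^1(\gamma)$ by bounded uniformly continuous functions, we obtain

$$\mathbb E|g(\Theta Y)-g(WU)|\to0.$$

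For bounded $h$, (7) gives

$$\mathbb E\Big(\mathbb E[h(WU)\mid W]-\int h\,d\gamma\Big)^2=\mathbb E\,\kappa_h(\langle U,U'\rangle)-\kappa_h(0)\to0.\tag{11}$$

Taking $h=g$ shows that $z_\Theta\to1$ in mean. Therefore

$$\mathbb E\Big|\frac{dP_\Theta}{dQ}(Y)-g(WU)\Big|\to0.\tag{12}$$

Combining (12) with (11) for $h=\phi\circ g$ also proves that $D(P_\Theta\|Q)\to\Psi(1)$ in mean. This step involves no assumption on the partitions.

**Step 2: one cell.** For $A\in\pi_d$ define

$$H_A=\mathbb E[g(WU)\mid W,\ Y\in A],\qquad G_A=\int g\big(Wc_A+\sqrt{1-r_A}\,v\big)\gamma(dv).$$

Then $G_A=g_{r_A}(Wc_A/\sqrt{r_A})$, with $G_A=1$ if $r_A=0$. In particular, $\mathbb E\phi(G_A)=\Psi(r_A)$.

Let $U_1,U_2$ be independent, each with the conditional law of $U$ on $A$, and write $\kappa=\kappa_g$. Computing the cross-covariances and using (5),

$$\mathbb EH_A^2=\mathbb E\kappa(\langle U_1,U_2\rangle),\qquad\mathbb EH_AG_A=\mathbb E\kappa(\langle U_1,c_A\rangle),\qquad\mathbb EG_A^2=\kappa(r_A).$$

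Both inner products have mean $r_A$. Their variances are, respectively,

$$2c_A^{\mathsf T}\Sigma_Ac_A+\operatorname{tr}\Sigma_A^2\le2\lambda_A,\qquad c_A^{\mathsf T}\Sigma_Ac_A\le\lambda_A.$$

Let $w$ be the modulus of continuity of $\kappa$, which does not depend on $d$. Since $0\le\kappa\le B^2$, Chebyshev's inequality gives, for every $\eta>0$,

$$\mathbb E(H_A-G_A)^2\le3w(\eta)+4B^2\lambda_A/\eta^2.$$

Average over the cells, use $\Lambda(\pi_d)\to0$, and then let $\eta\to0$. Together with (12), this gives

$$\sum_AQ(A)\,\mathbb E\Big|\frac{P_\Theta(A)}{Q(A)}-G_A\Big|\to0.$$

Since $\phi$ is uniformly continuous on $[0,K]$,

$$\mathbb E\Big|D_{\pi_d}(P_\Theta\|Q)-\sum_AQ(A)\phi(G_A)\Big|\to0.\tag{13}$$

**Step 3: averaging over the cells.** Let $\psi$ be $M$-Lipschitz. By (5), $\operatorname{Var}G_A\le B^2r_A$, and so $\operatorname{Var}\psi(G_A)\le M^2B^2r_A$.

If $r_Ar_{A'}>0$, the standard Gaussian vectors determining $G_A$ and $G_{A'}$ have cross-covariance $tI$, with $t=\langle c_A,c_{A'}\rangle/\sqrt{r_Ar_{A'}}$. By (5), functions of these two vectors have correlation at most $|t|$ in absolute value. Hence

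$$\big|\operatorname{Cov}\big(\psi(G_A),\psi(G_{A'})\big)\big|\le M^2B^2\,|\langle c_A,c_{A'}\rangle|.$$

The same bound is trivial if $r_Ar_{A'}=0$. By Jensen's inequality and (7),

$$\operatorname{Var}\sum_AQ(A)\psi(G_A)\le M^2B^2\,\mathbb E|\langle U,U'\rangle|\to0.$$

On $[0,K]$, the function $\phi$ is a uniform limit of Lipschitz functions. Thus $\sum_AQ(A)\phi(G_A)$ differs from its expectation $\sum_AQ(A)\Psi(r_A)$ by a quantity that tends to zero in mean. With (13), this proves the lemma. ■
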